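# Two Abadie Constraint Qualifications for Bilevel Programming with a Jointly Convex Lower Level: One Can Hold Everywhere and the Other Nowhere

Claude

*Autonomous unpublished manuscript*

**Abstract** Kohli introduced two Abadie constraint qualifications for optimistic bilevel problems with a jointly convex lower level: one uses the contingent cone, and a stronger one uses the adjacent cone. We ask how far apart they can be. For two or more leader variables, we construct an unconstrained nonsmooth lower level for which the first holds at every feasible point and the second at none. In the absence of upper-level constraints, this is impossible for C¹ data with linearly independent active lower-level gradients. It is also impossible for an unconstrained lower level with one leader variable, one follower variable and nonempty compact solution sets. The construction uses a characterization of the solution maps of jointly convex problems with a finite value function, all of which can be produced by unconstrained C^∞ problems. Each qualification is shown to be equivalent to a multiplier rule in terms of convexifactors.

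**Keywords** Bilevel programming problem · Value function · Solution map · Convexifactor · Constraint qualifications

**Mathematics Subject Classification** 90C26 · 90C31 · 90C46 · 49J52

## 1 Introduction

In a bilevel programming problem, a leader optimizes over the solutions of a follower's parametric problem [2]. The value function reformulation [3, 4] turns this into a single-level problem. It is especially convenient when the follower's data are convex jointly in both variables, because the value function is then convex [1, 5, 6].

The classical constraint qualifications fail for this reformulation. Ye and Zhu [4] therefore proposed partial calmness, and Ye [7] studied conditions of Abadie type. Kohli [1], following Li and Zhang [8], stated two such conditions with convexifactors. They require a linearized cone to lie in the contingent cone (∂\*-ACQ) or in the adjacent cone (∂\*-ACQ′) of the feasible set. It is observed in [1] that the second implies the first, but the converse is not examined.

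There are reasons to expect a converse when ∂\*-ACQ holds at all feasible points. For finitely many differentiable convex inequalities, Abadie's condition at all points is equivalent to metric regularity (W. Li [9]). For any closed set, a lower semicontinuous field of contingent directions consists of adjacent directions [10, Chap. 4].

Our main result, Theorem 4.1, shows that this expectation fails completely. With at least two leader variables, there is a jointly convex lower level for which ∂\*-ACQ holds everywhere and ∂\*-ACQ′ nowhere. Theorems 4.2 and 4.3 exclude this behavior for unconstrained problems in two scalar variables with nonempty compact solution sets, and for smooth nondegenerate data. We do not settle the case of one leader variable and several follower variables.

The construction requires knowing which solution maps joint convexity allows. Baes, Diehl and Necoara [11] realized every continuous map on a compact convex set by a jointly convex program, without smoothness. Bolte, Le, Pauwels and Vaiter [12, Theorem 1.1] realized every proper lower semicontinuous function with closed domain as the value function of a C^∞ bilevel problem with three follower variables, without requiring convexity. Theorem 3.1 characterizes the solution maps when the lower-level value function is finite. It gives the first result with an unconstrained C^∞ objective. It gives the second with one follower variable, a jointly convex lower level and no condition on the domain.

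Section 2 collects the tools. Section 3 describes the bilevel problem and its solution maps, and Section 4 compares the two qualifications. Section 5 identifies the optimality condition that each of them expresses.

## 2 Tools of Analysis

The lower and upper Dini derivatives F⁻(z;d) and F⁺(z;d) are the lower and upper limits of (F(z+td) − F(z))/t as t ↓ 0. We write F′(z;d) when they agree. The subdifferential of convex analysis is denoted by ∂. For a set S, we write σ_S for its support function and S⁻ for its negative polar cone.

**Definition 2.1** ([13, 14]) A closed set S is an *upper convexifactor* (UCF) of F at z if F⁻(z;·) ≤ σ_S. It is an *upper semiregular convexifactor* (USRCF) if F⁺(z;·) ≤ σ_S.

**Definition 2.2** Let z ∈ X. A vector d belongs to the *contingent cone* T(X,z) if z + t_k d_k ∈ X for some t_k ↓ 0 and d_k → d. It belongs to the *adjacent cone* A(X,z) if such d_k exist for every sequence t_k ↓ 0.

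A *d.c. curve* is the image of a map γ(s) = sa + g(s)b, s ∈ ℝ, where a, b is a basis of ℝ² and g is a difference of two finite convex functions. The map γ is a locally Lipschitz homeomorphism onto a closed set. It has nonzero one-sided derivatives everywhere and is strictly differentiable outside a countable set.

**Lemma 2.1** (Zajíček [15]) *The points at which a convex function on ℝ² is not differentiable can be covered by countably many d.c. curves.*

We also use Baire's theorem that a lower semicontinuous function ℝⁿ → ℝ ∪ {+∞} is the supremum of a sequence of continuous real functions.

## 3 Bilevel Programming Problem

Let x ∈ ℝⁿ, y ∈ ℝᵐ and z = (x,y). Let f and g_i, i ∈ I, be finitely many convex real functions on ℝⁿ × ℝᵐ. The lower-level problem

min_y f(x,y) s.t. g_i(x,y) ≤ 0, i ∈ I,

has value function V(x), which is convex, and solution set ψ(x). The reformulated optimistic problem is

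(ROBLPP) min F(z) s.t. z ∈ X := {z : y ∈ ψ(x), G_j(z) ≤ 0, j ∈ J}.

The sets I and J may be empty. The leader's optimistic value function is φ₀(x) := inf{F(x,y) : (x,y) ∈ X}, with inf ∅ = +∞.

**Theorem 3.1** *For a set-valued map ψ from ℝⁿ to ℝᵐ, the following are equivalent.*

(a) *ψ is the solution map of a lower-level problem as above with V finite on ℝⁿ.*

(b) *There are vectors w_k ∈ ℝᵐ and continuous functions b_k : ℝⁿ → ℝ such that*

ψ(x) = {y : ⟨w_k,y⟩ ≤ b_k(x) for all k ∈ ℕ},

*and every finite subsystem is solvable for every x.*

(c) *ψ is the solution map of an unconstrained problem in which f is convex and both f and V are real functions of class C^∞.*

*Proof* Clearly (c) implies (a).

Assume (a). The function V is continuous, and each of f and g_i is the supremum of countably many affine functions. Hence the system f(x,y) ≤ V(x), g_i(x,y) ≤ 0 has the form in (b). For every ε > 0, it becomes solvable when the right-hand sides are increased by ε. By Farkas' lemma, each finite subsystem is solvable.

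Assume (b). Replace each b_k by a sequence of C^∞ functions b_{kl} with b_k < b_{kl} < b_k + 1/l, and relabel. We may thus suppose that the b_k are smooth and that finite subsystems are strictly solvable. By compactness, there is an increasing sequence ρ_k ≥ k such that, for |x| ≤ k, the first k inequalities have a solution with |(x,y)| ≤ ρ_k.

Fix a convex C^∞ function χ on ℝ that vanishes exactly on (−∞,0] and satisfies 0 ≤ χ′ ≤ 1. Put

h(x,y) := Σ_k ε_k χ(⟨w_k,y⟩ − b_k(x)).

Choose ε_k > 0 so small that the kth term has C^k norm at most 2⁻ᵏ on the ball of radius ρ_k, and ε_k‖∇²b_k(x)‖ ≤ 2⁻ᵏ for |x| ≤ k.

Then h is C^∞, nonnegative, and vanishes exactly on the graph of ψ. For k ≥ |x|, the solution of the first k inequalities chosen above gives h(x,y) ≤ 2⁻ᵏ. Thus inf_y h(x,y) = 0 for every x.

Since χ″ ≥ 0 and 0 ≤ χ′ ≤ 1, the second derivative of h in a direction (u,v) is at least −μ(x)|u|². Here μ := Σ ε_k‖∇²b_k‖ is locally bounded. Choose a smooth convex function Θ with 2Θ′(|x|²) ≥ μ(x). Then f(x,y) := Θ(|x|²) + h(x,y) is convex, with value function Θ(|x|²) and solution map ψ. □

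The series above is a parametric version of the one used by Azagra and Ferrera [16] for a single convex set.

**Corollary 3.1** *A map with nonempty compact values satisfies the conditions of Theorem 3.1 if and only if it is upper semicontinuous and convex-valued. In particular, every continuous single-valued map satisfies them.*

*Proof* If ψ is upper semicontinuous, then for each rational w the function x ↦ σ_{ψ(x)}(w) is an infimum of countably many continuous functions. For convex values this gives (b).

Conversely, (b) gives a closed graph and convex values. Since the values are nonempty and bounded, finitely many w_k positively span ℝᵐ. Hence ψ is locally bounded, and so it is upper semicontinuous. □

**Corollary 3.2** *Every lower semicontinuous φ : ℝⁿ → ℝ ∪ {+∞} equals φ₀ for a problem with m = 1, I = J = ∅, F(x,y) = y and a convex f of class C^∞.*

*Proof* Write φ = sup a_k with a_k continuous, and apply Theorem 3.1 to the system y ≥ a_k(x). □

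## 4 Regularity Conditions and Constraint Qualifications

Let z = (x,y) ∈ X, with V finite near x. Fix UCFs ∂\*g_i(z) and ∂\*G_j(z) of the active constraints. Let L(z) be the negative polar cone of the union of these sets and ∂f(z) − ∂V(x) × {0}. The qualifications of [1] are

∂\*-ACQ: L(z) ⊆ T(X,z),  ∂\*-ACQ′: L(z) ⊆ A(X,z).

If I = J = ∅, no convexifactor has to be chosen. In that case put h := f − V. The support function of ∂f(z) − ∂V(x) × {0} at (u,v) is h′(z;(u,v)) + [V′(x;u) + V′(x;−u)]. Both terms are nonnegative, so

L(z) = {(u,v) : h′(z;(u,v)) = 0 and V′(x;u) + V′(x;−u) = 0}. (1)

If f is differentiable at z, then V is differentiable at x, because V is convex and touches f(·,y) from below. In this case L(z) is the whole space.

We first construct the solution map for our example. Jarník [17] showed that a typical continuous function on ℝ has all slopes at almost every point. We need a function on ℝ² whose exceptional points can all be controlled.

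**Lemma 4.1** *There exist continuous functions φ, φ_k : ℝ² → (−2,2), signs s_k = ±1, open sets Ω_k on which φ_k is C^∞, and pairwise disjoint sets Q_k ⊂ Ω_k with the following properties. Each Q_k is a countable union of closed segments, called edges of level k. With X the graph of φ and z = (x,φ(x)):*

(i) *s_k(φ_k − φ) ≥ 0 on Ω_k, with equality exactly on Q_k.*

(ii) *If x lies on no edge, then T(X,z) = ℝ³ and A(X,z) ≠ ℝ³.*

(iii) *If x lies on an edge S of level k, then (0,−s_k) ∉ A(X,z). Moreover, T(X,z) contains every (u,v) such that x ± tu ∈ S for small t > 0 and s_k(v − ⟨∇φ_k(x),u⟩) ≤ 0.*

*Proof* **Step 1: preliminary choices.** Let t_j := 2^{−j²}. Fix a nondecreasing C^∞ function ω on (0,∞) with ω(t) ≥ t and ω = 2t_j on [2t_{j+1}, t_j] for j ≥ 1. Then

ω(0+) = 0, ω(t_j) = 2t_j, limsup_{t↓0} ω(t)/t = ∞.

Let (C_k,s_k) be a sequence of pairs consisting of an open convex sector in ℝ² and a sign. Require that every sector of aperture less than π with rational boundary directions occurs infinitely often with each sign.

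At stage k, choose independent unit vectors p, q ∈ C_k. Use coordinates in which p = (2,−1) and q = (−1,2), and call the closed dyadic squares of these coordinates *cells*. Lengths |·| and gradients remain Euclidean.

For x in the interior of a cell R of side ℓ_R, let δ_R(x) be the harmonic mean of the four coordinate distances from x to the sides. This function is smooth and at most ℓ_R. It lies between the least of the four distances and four times that distance.

Each side of R is approached at coordinate speed at least one along p or along q. Therefore:

for each x ∈ int R there is x′ ∈ ∂R ∩ (x + C_k) with |x′ − x| ≤ δ_R(x). (2)

**Step 2: the induction.** Start with Ω₁ = ℝ², φ₁ = 0 and β₀ = 4. Suppose that φ_k is smooth on Ω_k and that β_{k−1} is continuous and positive there.

For x ∈ Ω_k, let r_k(x) be the largest r ≤ 1/k such that the open ball B(x,r) lies in Ω_k and ∇φ_k oscillates by at most 1/k on it. The function r_k is positive and 1-Lipschitz. Put

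ε_k := min{r_k/k, β_{k−1}/4}.

For a cell R ⊂ Ω_k, put Λ_R := 2(k + max_R |∇φ_k|). Call R *admissible* if diam R ≤ 1/k and Λ_R ω(ℓ_R) ≤ min_R ε_k. Subcells of admissible cells are admissible, and near any point of Ω_k all sufficiently small cells are admissible. Hence the maximal admissible cells form a locally finite tiling of Ω_k.

Let Ω_{k+1} be the union of their interiors, and let Q_k := Ω_k \ Ω_{k+1} be the union of their sides. Define

β_k := Λ_R ω(δ_R) on the interior of each tile R, β_k := 0 elsewhere,

φ_{k+1} := φ_k − s_k β_k.

The function β_k is continuous on Ω_k by local finiteness. It is continuous at the other points because β_k ≤ r_k on Ω_k and r_k is at most the distance to the complement of Ω_k. It is smooth and positive on Ω_{k+1}, so the induction continues.

We have β₁ ≤ 1 and β_{k+1} ≤ β_k/4. Thus φ_k converges uniformly to a continuous φ, all these functions are bounded by 4/3, and

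β_k/2 ≤ s_k(φ_k − φ) ≤ 2β_k on ℝ². (3)

This proves (i).

**Step 3: proof of (ii).** Suppose that x lies on no edge, so that it belongs to every Ω_k. Let R be its tile at stage k, and take x′ as in (2). Since β_k(x′) = 0, (3) gives

s_k(φ(x′) − φ(x)) ≥ ½Λ_R δ_R(x) − max_R |∇φ_k| · |x′ − x| ≥ k|x′ − x|.

Also |x′ − x| ≤ 1/k. Consequently, for every open convex sector C and every r > 0, the quotient (φ(x′) − φ(x))/|x′ − x| is unbounded above and below on the connected set (x + C) ∩ B(x,r). It therefore takes every real value there.

Shrinking C to a ray and r to zero shows that T(X,z) contains every (u,v) with u ≠ 0. Being closed, it equals ℝ³.

Now put r := r_k(x). On B(x,r) we have β_k ≤ 2r/k, and β_k(x) ≤ r/k. By (3) and the definition of r_k,

|φ(x′) − φ(x) − ⟨∇φ_k(x), x′ − x⟩| ≤ 7r/k for x′ ∈ B(x,r).

So X ∩ B(z,r) lies within 7r/k of a plane through z. Along a subsequence, the unit normals of these planes converge to some ν. Testing the definition of the adjacent cone with the scales r_k(x) shows that each adjacent vector of length less than one is orthogonal to ν. Hence A(X,z) ≠ ℝ³.

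**Step 4: proof of (iii).** Let x lie on a side S of a tile R of stage k. By symmetry, take s_k = 1.

Only finitely many tiles of this stage meet a small neighborhood of x, and none contains x in its interior. Thus β_k(x′) ≤ Λω(c|x′ − x|) near x, for some constants Λ and c. By (3), there is K > 0 such that, for large j,

|φ(x′) − φ(x)| ≤ Kt_j whenever |x′ − x| ≤ t_j/c.

Testing with the scales 2Kt_j shows that (0,−1) is not adjacent.

Next let x ± tu ∈ S for small t > 0, and let v < ⟨∇φ_k(x),u⟩. Let w be the vector from x to the center of R. For small t, ρ > 0, the point x + tu + ρw is a convex combination of a point of S and the center, with weight ρ on the center. Its coordinate distances to the sides are therefore at least ρℓ_R/2. Hence

β_k(x + tu + ρw) ≥ ω(ρℓ_R/2).

Choose ρ_j ↓ 0 with ω(ρ_jℓ_R/2)/ρ_j → ∞. Then choose τ_j ↓ 0 with ρ_j = o(τ_j) and τ_j = o(ω(ρ_jℓ_R/2)). Consider

(φ(x + τ_j u + ρw) − φ(x))/τ_j, 0 ≤ ρ ≤ ρ_j.

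At ρ = 0 this tends to ⟨∇φ_k(x),u⟩, because φ = φ_k on S. At ρ = ρ_j it tends to −∞, by (3). For large j it therefore equals v at some intermediate ρ. Since ρ_j = o(τ_j), we get (u,v) ∈ T(X,z). The case v = ⟨∇φ_k(x),u⟩ follows by closedness. □

**Theorem 4.1** *Let n ≥ 2, m ≥ 1 and I = J = ∅. There is a convex function f : ℝⁿ × ℝᵐ → ℝ, with a continuous single-valued solution map, such that ∂\*-ACQ holds at every point of X and ∂\*-ACQ′ holds at no point of X.*

*Proof* First let n = 2 and m = 1, and take φ from Lemma 4.1. By Corollary 3.1, there is a smooth convex f₀ with solution map φ and smooth value function V₀. We add terms that shrink L(z) over the edges.

Enumerate the edges of all levels as S₁, S₂, …. If S_j has level k, choose a C^∞ function χ_j with values in [0,1] and compact support in Ω_k, equal to one near S_j. Put

b_j := χ_j φ_k + 2s_k(1 − χ_j), h_j(x,y) := max{0, s_k(y − b_j(x))}.

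By Lemma 4.1(i) and |φ| < 2, we have s_k(b_j − φ) ≥ 0 everywhere, with equality only at points of Q_k. Thus h_j vanishes on the graph of φ. It vanishes in a neighborhood of (x,φ(x)) whenever x ∉ Q_k.

The function b_j is smooth and constant outside a compact set. If M_j bounds the norm of its Hessian, then h_j + M_j|x|²/2 is convex. Choose c_j > 0 with

Σ_j c_j (1 + M_j + sup|∇b_j| + dist(0,S_j)) < ∞,

and define

f(x,y) := f₀(x,y) + Σ_j c_j (h_j(x,y) + M_j|x|²/2 + dist(x,S_j)).

This function is finite and convex, its solution map is φ, and

V(x) = V₀(x) + Σ_j c_j (M_j|x|²/2 + dist(x,S_j)).

The local Lipschitz constants of the terms are summable, so directional derivatives can be computed term by term. The smooth function f₀ − V₀ has zero gradient on X. Hence (1) says that (u,v) ∈ L(z) if and only if, for every j,

- h_j′(z;(u,v)) = 0, and
- the derivatives of dist(·,S_j) at x in the directions u and −u have sum zero.

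Suppose that x lies on no edge. Then every h_j vanishes near z, and every dist(·,S_j) is differentiable at x. So L(z) = ℝ³, and Lemma 4.1(ii) gives ∂\*-ACQ and the failure of ∂\*-ACQ′.

Suppose that x lies on an edge S_j of level k. The two conditions for this j force s_k(v − ⟨∇φ_k(x),u⟩) ≤ 0 and x ± tu ∈ S_j for small t > 0. By Lemma 4.1(iii), L(z) ⊆ T(X,z).

On the other hand, every h_i belonging to another level vanishes near z. Every h_i of level k vanishes along the ray from z in the direction (0,−s_k). Thus (0,−s_k) ∈ L(z), and by Lemma 4.1(iii) this vector is not adjacent.

For general n and m, use f(x₁,x₂,y₁) + |y₂| + ⋯ + |y_m|. Up to the order of the coordinates, this multiplies X and each of the three cones by ℝⁿ⁻² × {0}. □

**Remark 4.1** For the C^∞ function f₀ in this proof, L(z) = ℝ³ at all feasible points. By Lemma 4.1, ∂\*-ACQ then holds for every x outside a countable union of segments, while ∂\*-ACQ′ holds nowhere.

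We now show that the smallest dimensions do not allow such an example.

**Theorem 4.2** *Let n = m = 1 and I = J = ∅, and let all solution sets be nonempty and compact. If ∂\*-ACQ holds at every point of X, then every open interval contains an x such that ∂\*-ACQ′ holds at some (x,y) ∈ X.*

*Proof* Suppose that ∂\*-ACQ′ fails at all feasible points over an open interval U. By Corollary 3.1, ψ is upper semicontinuous.

We first observe that

f is differentiable at (x,y) whenever x ∈ U and y ∈ int ψ(x). (4)

Indeed, at such a point ∂f(x,y) ⊆ ∂V(x) × {0}. If f were not differentiable, then V would not be differentiable at x. By (1), we would have L(z) ⊆ {0} × ℝ ⊆ A(X,z), contrary to our supposition.

Put α(x) := max ψ(x). We claim that every [a,b] ⊂ U with a < b contains an interval on which α is continuous and its graph lies on a d.c. curve. A substitution y ↦ y + cx preserves the hypotheses and the claim, so assume that α(a) > α(b). For η ∈ (α(b),α(a)), let

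ξ(η) := max{x ∈ [a,b] : α(x) ≥ η}, z_η := (ξ(η),η).

Then ξ is nonincreasing and ξ(η) < b. The interval ψ(ξ(η)) contains a point at least η. Taking limits from the right shows that it also contains a point at most η. Hence z_η ∈ X.

There is no feasible point with ξ(η) < x ≤ b and y ≥ η, so (1,1) ∉ T(X,z_η). By ∂\*-ACQ, L(z_η) ≠ ℝ². Therefore f is not differentiable at z_η.

If α(ξ(η)) > η, then for η′ slightly larger than η we would have ξ(η′) = ξ(η) and η′ ∈ int ψ(ξ(η′)). This contradicts (4). Thus α(ξ(η)) = η, and ξ is strictly decreasing.

By Lemma 2.1 and the Baire category theorem, one d.c. curve Γ contains z_η for a dense set of η in some open interval H. Let γ = (γ₁,γ₂) parametrize Γ. The values of γ₂ at points where it is not strictly differentiable, or has zero derivative, form a null set. Choose η₀ ∈ H outside this set at which ξ is continuous.

Then z_{η₀} ∈ Γ. Near this point, Γ is a continuous graph over the y-axis. The monotone function ξ agrees with that graph on a dense set of levels near η₀, hence on all of them. So ξ is continuous near η₀ and α is its inverse, which proves the claim.

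Apply the claim again, after the reflection y ↦ −y, inside the interval just obtained. We get an open interval on which max ψ and min ψ are both continuous and the graph of max ψ lies on a d.c. curve.

If the two functions differ somewhere on this interval, then X has an interior point, at which ∂\*-ACQ′ holds. Otherwise X is locally an arc of a d.c. curve. Its contingent and adjacent cones then coincide, and ∂\*-ACQ gives ∂\*-ACQ′. Both cases contradict our supposition. □

For smooth nondegenerate data, the analogue of W. Li's theorem [9] is true.

**Theorem 4.3** *Let J = ∅, let f and g_i be convex and C¹, and take ∂\*g_i = {∇g_i}. Suppose that z̄ ∈ X and that the vectors ∇_y g_i(z̄), for i in the active set Ī, are linearly independent. The following are equivalent.*

(a) *∂\*-ACQ holds at all points of X near z̄.*

(b) *∂\*-ACQ′ holds at all points of X near z̄.*

(c) *There is κ > 0 such that dist(y,ψ(x)) ≤ κ(f(x,y) − V(x)) for all (x,y) near z̄ that satisfy the lower-level constraints.*

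*Proof* By linear independence, we can use x, the functions g_i for i ∈ Ī, and suitable components of y as C¹ coordinates near z̄. We work in a small open box centered at z̄ in these coordinates. The function V is finite near x̄.

Each z ∈ X in the box has a unique lower-level multiplier λ(z), which depends continuously on z. The Lagrangian f + Σ λ_i(z)g_i has gradient (p,0) at z for some p. Varying x while keeping the other coordinates fixed gives V(x′) ≤ V(x) + ⟨p,x′ − x⟩ + o(|x′ − x|). Since V is convex, ∂V(x) = {p}. Therefore

L(z) = {d : ⟨∇g_i(z),d⟩ ≤ 0 for active i, with equality if λ_i(z) > 0}. (5)

Assume (c), and let d ∈ L(z). There is a curve z + td + o(t) satisfying the lower-level constraints. Along it, f − V = o(t). By (c), its distance from X is o(t), which proves (b). Clearly (b) implies (a).

Assume (a). Let P := {i : λ_i(z̄) > 0}. Shrink the box so that λ_i ≥ c > 0 at its feasible points for all i ∈ P. In the box, X is then contained in

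M := {g_i = 0 for i ∈ P, g_i ≤ 0 for i ∈ Ī \ P}.

Let M° be the part of M where the latter inequalities are strict. In our coordinates, it is an open convex subset of an affine space. By (5) and ∂\*-ACQ at z̄, the relatively closed set X ∩ M° is nonempty. At each of its points, its contingent cone is the whole tangent space of M°.

It follows that X ∩ M° = M°. Otherwise, take a point of M° \ X close to a relative boundary point of X ∩ M°. At a nearest point of X ∩ M°, the contingent cone would lie in a half-space. By closedness, X = M in the box.

Now let z = (x,y) be near z̄ and satisfy the lower-level constraints. Setting its coordinates g_i, i ∈ P, to zero gives z′ = (x,y′) ∈ X with |y − y′| ≤ K Σ_{i∈P} |g_i(z)|, for a constant K. The point y′ minimizes the Lagrangian with multiplier λ(z′). Hence

f(z) − V(x) ≥ −Σ_i λ_i(z′)g_i(z) ≥ c Σ_{i∈P} |g_i(z)|,

which proves (c). □

Condition (c) is a local form of the uniform weak sharp minimum of Ye and Zhu [4]. The next example shows that linear independence cannot be replaced by the lower-level regularity assumed in [1].

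**Example 4.1** Let n = 1 and m = 2, and consider

min_y y₁ s.t. y₁ ≥ y₂, y₁ ≥ −y₂, y₁ ≥ (x + y₂)².

Every point is lower-level regular, since increasing y₁ relaxes all the constraints. The solution is ψ(x) = (t, −t sign x), where t = V(x) ∈ [0,|x|] solves t = (|x| − t)². Thus t = x² − 2|x|³ + O(x⁴).

For x ≠ 0, two constraints are active, with independent gradients and positive multipliers. By (5), L(z) is the tangent line of X. At the origin, L(z) is the x-axis, which is again the tangent line. So (a) and (b) hold.

However, at y = (x²,0) we have f − V ∼ 2|x|³, whereas dist(y,ψ(x)) ≥ t ∼ x². Hence (c) fails at the origin.

## 5 Optimality Conditions

We return to general I and J. The cone L(z)⁻ is the closed convex cone generated by the convexifactors of the active constraints and by ∂f(z) − ∂V(x) × {0}. For a bounded UCF S of F at z, consider the Karush–Kuhn–Tucker type rule

0 ∈ conv S + L(z)⁻. (6)

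The sufficiency parts of the next theorem follow the arguments of [1, 8]. The converses are in the spirit of Gould and Tolle [18].

**Theorem 5.1** *Let z ∈ X, with V finite near x. Let F range over the locally Lipschitz functions for which z is a local solution of (ROBLPP).*

(a) *∂\*-ACQ holds at z if and only if (6) holds for every such F and every bounded USRCF S of F at z.*

(b) *∂\*-ACQ′ holds at z if and only if (6) holds for every such F and every bounded UCF S of F at z.*

*Proof* Since conv S is compact, separation shows that (6) is equivalent to σ_S ≥ 0 on L(z). Local minimality and the Lipschitz property give F⁺(z;·) ≥ 0 on T(X,z) and F⁻(z;·) ≥ 0 on A(X,z). This proves both sufficiency statements.

Suppose that d ∈ L(z) \ T(X,z) and |d| = 1. For large K, the convex function

F(z′) := K dist(z′ − z, ℝd) − ⟨d, z′ − z⟩

is nonnegative on X near z, and it vanishes at z. Its subdifferential S at z is a bounded USRCF with σ_S(d) = −1. So (6) fails.

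Suppose that d ∈ L(z) \ A(X,z), and take F := −dist(·,X). Then F⁻(z;d) = −a for some a ∈ (0,|d|]. The function

p(w) := inf_{s≥0} (|w − sd| − as)

is finite and sublinear. It majorizes F⁻(z;·), because the latter is 1-Lipschitz and positively homogeneous. Thus S := ∂p(0) is a bounded UCF with σ_S(d) ≤ −a, and (6) fails. □

When I = J = ∅, partial calmness at a local solution z means that z locally minimizes F + λ(f − V) for some λ > 0 [4].

**Corollary 5.1** *For the lower-level problem of Theorem 4.1, the following hold.*

(a) *For every locally Lipschitz F, rule (6) holds at every local solution with every bounded USRCF.*

(b) *For F = −dist(·,X), every feasible point is a global solution. At each of them partial calmness fails, and (6) fails for some bounded UCF.*

*Proof* Everything except the failure of partial calmness follows from Theorems 4.1 and 5.1 and the proof of the latter. Partial calmness at z would give dist(·,X) ≤ λh near z. By (1), every d ∈ L(z) would then satisfy dist(z + td, X) = o(t). This is ∂\*-ACQ′, which fails at z. □

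## 6 Conclusion

Joint convexity of the lower level allows every continuous reaction of the follower, even with C^∞ data. With two or more leader variables and nonsmooth data, the two Abadie qualifications of [1] can disagree at every feasible point. For such a problem, the multiplier rule with bounded semiregular convexifactors is valid for every locally Lipschitz objective, although for one such objective partial calmness fails at all solutions. For C¹ data with linearly independent active lower-level gradients and no upper-level constraints, either qualification near a point is equivalent to a local uniform weak sharp minimum.

Whether the conclusion of Theorem 4.1 can occur for n = 1 and m ≥ 2 remains open.
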